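# One Domain for All: Pretraining on a Single Synthetic Domain Guarantees Cross-Domain In-Context Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A central hope of in-context reinforcement learning (RL) is that a transformer pretrained on one domain will work on others. He et al. (2026) built a non-linear transformer that runs kernel temporal difference (TD) learning in its forward pass. They proposed that transfer occurs when value functions share a **Reproducing Kernel Hilbert Space** (RKHS). We keep their two attention patterns, make all value weights trainable at any depth $L$ and any width, and prove two results.

First, one explicit synthetic domain is **universal**. Every transformer with small TD loss on polynomially many of its prompts satisfies an oracle inequality on every Markov reward process with states in the unit ball, in any dimension and with no mixing assumption. Its error is minimax optimal over the RKHS ball. On stationary domains it also tends to zero for discontinuous value functions.

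Second, no distribution over the target domains themselves has this property, even when all their value functions lie in one RKHS ball. For each such distribution, one added hidden channel changes the pretraining predictions by $e^{-\Omega(L^{2/3})}$ and raises the error on some target domain to $e^{\Omega(L^{2/3})}$.

## 1 Introduction

In-context RL trains a single network to read a context of transitions and adapt without parameter updates. Its most ambitious goal is a model that also works on domains unrelated to its training data. Kirsch et al. [1] observed such transfer empirically. He et al. [2] offered an explanation for policy evaluation. They showed that two exponential attention heads implement a step of kernel TD. They then trained the step size on one MetaWorld domain and found that it transfers to some domains and diverges on another. They attribute the difference to whether the value functions share an RKHS.

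Their theorem shows that TD weights exist. It does not bound the value error, and it says nothing about weights obtained by pretraining. Later results show that TD weights minimize certain pretraining losses [3, 4]. A loss can have many near-minimizers, however, and they may behave very differently on a new domain. The underlying question is therefore open:

> Is there a pretraining domain on which a small loss **forces** good performance on all domains?

We answer this question for transformers with the attention patterns of [2] and arbitrary value weights. Such a domain exists, and it cannot be assembled from the domains on which the model is to be used. The reason is that the two heads do not commute. A deep model can recognize one of exponentially many orderings of states, and no distribution over target domains covers all these orderings. Our synthetic domain instead inflates both heads while holding their TD combination fixed. This exposes every departure from TD at once.

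**Contributions.**

- **A universal pretraining domain.** For all weights simultaneously, the error on every target domain is bounded in proportion to the empirical TD loss on one synthetic domain. The constant is absolute (Theorem 4.1).
- **Optimal rates after transfer.** Any near-minimizer attains the minimax squared error $1/((1-\gamma)\sqrt n)$ from one trajectory of length $n$. In fixed dimension, a near-parametric rate is attained (Corollary 4.2).
- **Task diversity cannot replace it.** No mixture of target domains certifies transfer (Theorem 4.3). For this model class, a shared RKHS is thus neither sufficient for transfer nor necessary for consistency.

## 2 Related Works

**In-context learning.** Linear attention can implement gradient descent [5], and non-linear attention can implement its kernel analogue [6]. The closest work on transfer that we know is by Gatmiry et al. [7]. For linear regression, they show that deep linear transformers can be fragile under small distribution shifts, while looped ones are more robust. Our positive result needs no weight sharing. Our negative result holds for every training distribution on the target class, including those with full support.

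**In-context reinforcement learning.** Wang et al. [8] construct in-context TD with linear attention, and He et al. [2] extend it to kernels. TD weights are shown to be global minimizers of pretraining losses for linear attention in [3] and for softmax attention in [4]. Mo et al. [9] study the emergence of Q-learning. Lin et al. [10] analyze supervised pretraining on average over the pretraining prior. Zighem and Vie [11] pretrain on synthetic decision processes empirically. We know of no earlier guarantee that covers all low-loss weights and all target domains.

**Kernel-based reinforcement learning.** Rates for kernel TD are known for independent transitions and for mixing trajectories [12, 13, 14]. Lazaric et al. [15] bound the error of linear least-squares TD along the observed path without mixing, and we use the same risk. Our contribution is that pretraining elsewhere forces such rates.

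**Techniques.** Our analysis of TD iterates uses a potential argument in the style of Schapire and Warmuth [16], with a standard self-normalized bound [17]. Reading the coefficients of a noncommutative polynomial from matrix substitutions is familiar from identity testing [18]. The passage to finite samples uses Mendelson's small-ball method [19].

## 3 Settings

**Reinforcement Learning.** Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. A *target domain* is a Markov reward process (MRP) whose states lie in the unit ball of $\mathbb R^d$, for any $d$. Its context is one trajectory $(s_0,r_0,\dots,r_{n-1},s_n)$ from an arbitrary initial distribution, and we set $s_j'=s_{j+1}$. Let $V^\star$ be the value function. The Bellman noise
$$\xi_j=r_j+\gamma V^\star(s_{j+1})-V^\star(s_j)$$
has mean zero given the history up to $s_j$. We assume that its conditional variance is at most $\sigma^2$. We make no other assumption on the dynamics.

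**Transformer.** Context token $j$ holds $(s_j,s_j',h_j)$, where $h_j\in\mathbb R^w$ is initialized to $(r_j,0,\dots,0)$. The query token holds $(s,s,0)$. Layer $\ell=1,\dots,L$ updates every token $i$, including the query, by
$$h_i\leftarrow U_\ell h_i+\frac1n\sum_{j=0}^{n-1}\Big(\kappa(s_j,s_i)V_\ell^1+\kappa(s_j,s_i')V_\ell^2\Big)h_j. \tag{1}$$
The prediction is $f_\theta(s)=o^\top h_{\rm query}$. The trainable parameters $\theta$ are all the matrices $U_\ell,V_\ell^1,V_\ell^2\in\mathbb R^{w\times w}$ and the readout $o\in\mathbb R^w$. They do not depend on $d$ or $n$.

The two terms in the sum are the two heads of [2]. Their construction is the case $w=1$, $U_\ell=1$, $V^1_\ell=-\alpha_\ell$, $V^2_\ell=\gamma\alpha_\ell$. We repeat the query state where they use a padding state, which removes their constant offset.

The risk on a target domain is
$$\mathrm{Risk}_n(\theta)=\mathbb E\,\frac1n\sum_{j=0}^{n-1}\big(f_\theta(s_j)-V^\star(s_j)\big)^2 .$$

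**Nonlinear Activation.** We use exponential attention with temperature $\delta>0$, scaled so that $\kappa(s,s)\le1$ on the unit ball:
$$\kappa(x,y)=\exp\big((x^\top y-1)/\delta\big).$$
Its RKHS is $\mathcal H_\kappa$, with norm $\|\cdot\|_\kappa$. The letters $C,C_0,C_1,\dots$ denote absolute constants.

## 4 The Universal Pretraining Domain

**Notation.** Equip $\mathbb R^n$ with $\langle y,y'\rangle_n=\frac1n\sum_jy_jy_j'$. For $f\in\mathcal H_\kappa$, let $\Phi f=(f(s_j))_{j<n}$ and $\Phi'f=(f(s_j'))_{j<n}$, so that $\Phi^*y=\frac1n\sum_jy_j\kappa(s_j,\cdot)$. For any function $f$, the norm $\|f\|_n$ refers to its values at $s_0,\dots,s_{n-1}$. Define
$$K=\Phi\Phi^*,\qquad K'=\Phi'\Phi^*,\qquad \Sigma=\Phi^*\Phi,\qquad \Sigma_1=\Phi^*\Phi'.$$
Thus $K$ and $K'$ are the attention matrices of the two heads. On a target domain, $\|\Phi\|\le1$ and $\operatorname{tr}K\le1$.

Let $L\ge2$, and fix an integer $1\le T\le L$, which acts as an inverse regularization level. Put $\rho=\sqrt{1+1/T}$ and $\lambda=H/T$. For a target domain and $g\in\mathcal H_\kappa$, define
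$$\varepsilon_g^2=\frac1n\sum_{j=0}^{n}\big(V^\star(s_j)-g(s_j)\big)^2,\qquad \Gamma=\mathbb E\log\det(I+K/\lambda)\le T/H .$$

**The domain.** Let $N=L^2$ and $R=C_0L^8$. Let $S$ be the cyclic shift $(Sx)_i=x_{i+1}$ on $\mathbb R^N$. A task is drawn from the following independent variables:

- vectors $x,y\in\mathbb R^N$ and a symmetric matrix $W\in\mathbb R^{N\times N}$ with zero diagonal, all of whose free entries are independent and uniform on $[-1,1]$;
- a scale $t$, which is $0$ with probability $1/2$ and otherwise uniform on $[0,R]$.

Set
$$\mathbf K=I+t(NI+W),\qquad \mathbf K'=\gamma^{-1}\big(\mathbf K-2(I-\rho S)\big), \tag{2}$$
with rows $\mathbf K_i$ and $\mathbf K'_i$. All their entries are at most $\bar R=(RN+4)/\gamma$ in absolute value. Lemma A.2 gives explicit states $s(b)\in\mathbb R^{N+1}$, for $b\in[-\bar R,\bar R]^N$, such that
$$\frac{\kappa\big(s(b),s(\mathbf K_j)\big)-\kappa\big(s(b),s(-\mathbf K_j)\big)}{2N}=b_j\qquad\text{for all }j. \tag{3}$$

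The task is a deterministic MRP on these states. It moves $s(\pm\mathbf K_i)$ to $s(\pm\mathbf K_i')$, and it moves every other state to $s(0)$. Its value function is $V^\star(s(b))=b^\top x$, which lies in $\mathcal H_\kappa$ by (3). The reward for a move from $s$ to $s'$ is $V^\star(s)-\gamma V^\star(s')$.

The context consists of the $2N$ transitions out of the states $s(\pm\mathbf K_i)$. The query is $s_q=s(3y/L)$, which almost surely moves to $s(0)$, with some reward $r_q$. We call this distribution of tasks $\mathcal U$. Its states have squared norm $1+O(\delta\log(L/\gamma))$, and its context rewards lie in $[-5,5]$.

**Pretraining loss.** The TD error at the query is
$$\mathrm{Err}_\theta=r_q+\gamma f_\theta(s(0))-f_\theta(s_q).$$
Let $\widehat{\mathcal L}(\theta)$ be the average of $\mathrm{Err}_\theta^2$ over $m$ independent tasks from $\mathcal U$.

### 4.1 Main Theoretical Result

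**Theorem 4.1 (One domain for all).** *There are absolute constants $C_0,C$ with the following property. Let $w\ge2$, $\beta\in(0,1)$, and*
$$m\ge CL^4\big(Lw^2\log L+\log(2/\beta)\big).$$
*With probability at least $1-\beta$ over the pretraining tasks, both statements below hold.*

*(a) Some $\theta$ has $\widehat{\mathcal L}(\theta)\le 6/T$.*

*(b) For every $\theta$, every target domain in every dimension, and every $n\ge2T$,*
$$\mathrm{Risk}_n(\theta)\le C\,T\widehat{\mathcal L}(\theta)\cdot\inf_{g\in\mathcal H_\kappa}\left\{H\,\mathbb E\varepsilon_g^2+\frac{H\|g\|_\kappa^2}{T}+\frac{H^2\sigma^2\Gamma}{n}\right\}.$$

**Corollary 4.2.** *On this event, let $\theta$ be any weights with $\widehat{\mathcal L}(\theta)\le12/T$, and let $n\ge9$.*

1. *If $T=\lceil\sqrt n\rceil$, every target domain with $V^\star\in\mathcal H_\kappa$ satisfies*
$$\mathrm{Risk}_n(\theta)\le CH\big(\|V^\star\|_\kappa^2+\sigma^2\big)/\sqrt n .$$
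*For $n\ge H^2$, no estimator improves on this over $\{\|V^\star\|_\kappa\le1,\ \sigma\le1\}$ by more than a factor depending on $\delta$.*
2. *If $T=\lfloor n/2\rfloor$, every such domain in dimension $d$ satisfies*
$$\mathrm{Risk}_n(\theta)\le C_{d,\delta}\big(H\|V^\star\|_\kappa^2+H^2\sigma^2\log^{d+1}n\big)/n .$$
3. *Along any sequence of such models with $T=\lceil\sqrt n\rceil$, the risk tends to zero on every stationary target domain with square-integrable $V^\star$.*

**Discussion.** Part (b) does not depend on how $\theta$ was obtained. The synthetic loss is therefore also a certificate for a model trained on other data. The analysis of target domains uses only positive definiteness and $\kappa(s,s)\le1$. One may thus change the temperature, or the whole kernel, after pretraining and keep the bound in (b).

The proof also covers unseen query states. When $V^\star\in\mathcal H_\kappa$, Lemma A.4 controls $\|e\|_n^2+\lambda\|e\|_\kappa^2$ for $e=f_\theta-V^\star$. For a query distribution $\mu$ with covariance operator $\Sigma_\mu$, the error $\|e\|_{L^2(\mu)}^2$ is at most $1+\|\Sigma-\Sigma_\mu\|/\lambda$ times this quantity.

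*Proof of Theorem 4.1.* Set $B=I-\frac12(K-\gamma K')$ and $X=K-I$. By Lemma A.1,
$$f_\theta=\Phi^*F_\theta(B,X)\,r,\qquad F_\theta=\sum_uc_u\,u ,$$
where $u$ ranges over words of length less than $L$ in the letters $B,X$. The coefficients $c_u$ do not depend on the prompt.

Let $q(B)$ be the part of $F_\theta$ that contains no $X$, and write
$$p(z)=1-2(1-z)q(z)=\sum_{a=0}^Lp_az^a .$$
Let $|u|$ count the letters $B$ in $u$, and define
$$\Lambda_0=\sum_a\rho^{2a}p_a^2,\qquad \Lambda_1=\sum_{u\text{ contains }X}\rho^{|u|}|c_u|,\qquad \Lambda=\Lambda_0+\Lambda_1^2 . \tag{4}$$
The numbers $p_a$ are the weights that the model places on ordinary TD iterates, and $\Lambda_1$ measures everything else it computes.

Lemma A.3 shows that, with probability at least $1-\beta$, statement (a) holds and $\Lambda(\theta)\le C\widehat{\mathcal L}(\theta)$ for all $\theta$. Lemma A.4 shows that on every target trajectory,
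$$\|f_\theta-g\|_n^2\le84H\Lambda\,\big(\|g\|_\kappa^2+T\varepsilon_g^2+THZ\big),\qquad \mathbb EZ\le\sigma^2\Gamma/n .$$
Since $\sum_ap_a=1$ and $\sum_{a\ge0}\rho^{-2a}=T+1$, Cauchy–Schwarz gives $T\Lambda\ge1/2$. The last term of $\|f_\theta-V^\star\|_n^2\le2\|f_\theta-g\|_n^2+2\varepsilon_g^2$ is therefore absorbed into the same bound. Taking expectations proves (b). ∎

*Proof of Corollary 4.2.* For item 1, take $g=V^\star$ and use $\Gamma\le T/H$. The lower bound is Lemma A.5.

For item 2, truncate the Taylor series of $\kappa$ below degree $J=O_\delta(\log n)$, so that the remainder is at most $1/n$ on the diagonal. Then $K$ is the sum of two positive semidefinite matrices, one of rank at most $J^d$ and one of trace at most $1/n$. As $1/\lambda\le n$, we get $\Gamma\le J^d\log(1+n)+1$.

For item 3, let $\mu$ be the stationary distribution. For each fixed $g$, the limit superior of the bound is at most $CH\|V^\star-g\|^2_{L^2(\mu)}$. Polynomials belong to $\mathcal H_\kappa$ and are dense in $L^2(\mu)$. ∎

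### 4.2 No Mixture of Target Domains Suffices

The states of $\mathcal U$ lie outside the unit ball, and its contexts are not trajectories. The next theorem shows that some departure from the target class is unavoidable.

**Theorem 4.3.** *There are $c>0$ and $L_0$, depending only on $\delta$, with the following property. Let $L\ge L_0$. Let $\pi$ be any distribution over context lengths $n\ge L$ and target domains with $\|V^\star\|_\kappa\le1$ and $\sigma\le1$. Let $\theta_0$ be any model of depth $L$. One can add a single hidden channel, with new weights of absolute value at most $L$, to obtain a model $\theta$ such that:*

*(a) $\ \mathbb E_\pi\sup_{\|s\|\le1}|f_\theta(s)-f_{\theta_0}(s)|^2\le\exp(-cL^{2/3})$.*

*(b) On some deterministic periodic target domain with $\|V^\star\|_\kappa\le1$ and period at most $L$, we have $\mathrm{Risk}_n(\theta)\ge\exp(cL^{2/3})$ for every multiple $n$ of the period.*

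**Discussion.** Take $\theta_0$ to be a well-trained model for $\pi$. By (a), $\theta$ has essentially the same TD loss and value error under $\pi$. Yet it fails on a noiseless domain from the same RKHS ball. The distribution $\pi$ may have full support, and the pretraining data may be unlimited. The proof is in Appendix B.

## 5 Limitations

**Fixed keys and queries.** As in the experiments of [2], the attention patterns are fixed and there are no feed-forward layers. Softmax normalization and trainable keys are not covered.

Some restriction on the architecture is necessary. One extra channel computes $y(s)=(\Phi^*r)(s)$. Given any distribution of prompts and queries, choose $y_0\in(0,1-\gamma)$ that is not an atom of $y$. Three ReLU units add a bump of any fixed height around $y=y_0$, and its mean square on that distribution vanishes as the bump narrows. The bump is fully active on the one-state domain with $\|s\|=1$ and reward $y_0$. So no universal domain exists once unrestricted ReLU readouts are allowed.

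**Near-minimizers and optimization.** Theorem 4.1 does not show that gradient descent finds low-loss weights. Likewise, Theorem 4.3 produces a bad near-minimizer without asserting that a particular optimizer selects it.

**Scope.** The results concern on-policy evaluation at a fixed discount. The minimax rate uses depth $L\ge\sqrt n$, and we have not optimized the powers of $L$. We report no experiments.

## 6 Discussion

For kernel transformers, pretraining on one domain can guarantee statistically optimal policy evaluation on all target domains. The guarantee comes from a training domain that separates TD from the other algorithms the architecture can express. Resemblance between training and test domains cannot provide it. It remains open whether universal domains exist for control, or for trainable attention patterns with bounded weights.

## Appendix A: Construction Lemmas

Define the kernel TD iterates with step size $1/2$ by
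$$v_0=0,\qquad v_{a+1}=v_a+\tfrac12\Phi^*(r+\gamma\Phi'v_a-\Phi v_a).$$
Let $\bar B=I-\frac12(\Sigma-\gamma\Sigma_1)$ and $\bar X=\Sigma-I$.

**Lemma A.1 (Normal form).** *For each $\theta$ there is a noncommutative polynomial $F_\theta=\sum_uc_uu$ of degree less than $L$ such that $f_\theta=\Phi^*F_\theta(B,X)r$ on every prompt. Each $c_u$ is a polynomial in $\theta$ of degree at most $L+1$. Moreover,*
$$f_\theta=\sum_{a=0}^Lp_av_a+\sum_{u\text{ contains }X}c_u\,u(\bar B,\bar X)\,\Phi^*r. \tag{5}$$

*Proof.* Stack the context vectors $h_j$ as the rows of a matrix $h$. Layer (1) maps $h$ to $hU^\top+KhV^{1\top}+K'hV^{2\top}$. After $\ell$ layers, each column is therefore a polynomial of degree at most $\ell$ in $K,K'$, applied to $r$. The query row $h_q$ is mapped to $h_qU^\top+(\Phi^*h)(s)(V^1+V^2)^\top$. Substituting $K=I+X$ and $K'=(X+2B-I)/\gamma$ proves the first two claims.

Next, $\Phi^*B=\bar B\Phi^*$ and $\Phi^*X=\bar X\Phi^*$. Since $p(1)=1$, we have $q(z)=\frac12\sum_ap_a\sum_{i<a}z^i$. Also $v_a=\frac12\sum_{i<a}\bar B^i\Phi^*r$. This gives (5). ∎

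**Lemma A.2 (States of the synthetic domain).** *States satisfying (3) exist, with squared norm $1+O(\delta\log(L/\gamma))$. On the resulting task,*
$$\mathrm{Err}_\theta=\frac3L\,y^\top G_\theta\big(\rho S,\ t(NI+W)\big)x,\qquad\text{where } G_\theta(B,X)=1-2F_\theta(B,X)(1-B). \tag{6}$$

*Proof.* **Step 1: the states.** Let $\Omega=2N\bar R^2$ and $A=\delta\operatorname{arsinh}(\mathbf K/\Omega)$, applied entrywise. Since $|\operatorname{arsinh}z-z|\le|z|^3/6$,
$$\|(\Omega/\delta)A-\mathbf K\|\le N\bar R^3/(6\Omega^2)\le1/2 .$$
Also $\mathbf K\succeq I$, because $\|W\|\le N$. Hence $A\succeq\frac{\delta}{2\Omega}I$. Define
$$z(b)=\delta A^{-1/2}\operatorname{arsinh}(b/\Omega),\qquad s(b)=\Big(z(b),\ \sqrt{1+\delta\log(N\Omega)}\Big).$$
Then $\|z(b)\|^2\le2\delta N\bar R^2/\Omega=\delta$. Moreover $z(\pm\mathbf K_j)=\pm A^{1/2}e_j$, so
$$\kappa\big(s(b),s(\pm\mathbf K_j)\big)=N\Omega\exp\big(\pm\operatorname{arsinh}(b_j/\Omega)\big).$$
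This proves (3). The states $s(\pm\mathbf K_i)$ are distinct because $\mathbf K$ is invertible, so the MRP is well defined.

**Step 2: the forward pass.** Order the context by sign. By (3), $K$ and $K'$ preserve vectors of the form $(h,-h)$, and they act on $h$ as $\mathbf K$ and $\mathbf K'$. The reward vector has this form, with $h=(\mathbf K-\gamma\mathbf K')x=2(I-\rho S)x$. By (2), $B$ acts as $\rho S$ and $X$ acts as $t(NI+W)$. Using (3) once more,
$$f_\theta(s(b))=2\,b^\top F_\theta\big(\rho S,t(NI+W)\big)(I-\rho S)x .$$
In particular $f_\theta(s(0))=0$. Since $r_q=3y^\top x/L$, we obtain (6). ∎

The next proof uses three standard facts.

- **(F1) Markov's inequality for polynomials.** If $\deg Q\le L$, then $\max_{[0,R]}|Q'|\le(2L^2/R)\max_{[0,R]}|Q|$.
- **(F2) Carbery–Wright [20].** Let $E\ne0$ be a polynomial of degree at most $D$ in independent uniform variables on $[-1,1]$. Then $\Pr(|E|\le\epsilon\|E\|_2)\le CD\epsilon^{1/D}$. Hence $|E|\ge(C_1D)^{-D}\|E\|_2$ with probability at least $1/2$.
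- **(F3) VC bound [21].** Suppose membership in a family of events is decided by one polynomial inequality of degree $D$ in $P$ parameters. The family has VC dimension at most $CP\log(2D)$. So, with probability $1-\beta$, all frequencies in $m$ independent samples are within $C\sqrt{(P\log(2D)+\log(1/\beta))/m}$ of the probabilities.

**Lemma A.3 (The loss controls all coefficients).** *Under the hypotheses of Theorem 4.1, with probability at least $1-\beta$, we have $\Lambda(\theta)\le C\widehat{\mathcal L}(\theta)$ for all $\theta$, and some $\theta$ has $\widehat{\mathcal L}(\theta)\le6/T$.*

*Proof.* Write $G_\theta=\sum_ug_uu$. This polynomial has degree at most $L$, and its part without $X$ is $p(B)$. For $1\le k\le L-1$, let $\mu_k$ be the maximum of $\rho^{|u|}|g_u|$ over words with exactly $k$ letters $X$. Expand (6) as
$$\mathrm{Err}_\theta=\sum_{k=0}^{L-1}t^kE_k(W,x,y).$$
Here $E_k$ collects the words with $k$ letters $X$, and it has total degree at most $k+2$.

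**Step 1: reduction to $\mu_k$.** If $u$ ends in $X$, comparing coefficients in $G_\theta=1-2F_\theta(1-B)$ gives $2c_{uB^a}=\sum_{i>a}g_{uB^i}$. There are at most $L$ terms in this sum, $\rho\ge1$, and at most $L^{k+1}$ words have $k$ letters $X$. Therefore
$$\Lambda_1\le\sum_{k\ge1}L^{k+2}\mu_k. \tag{7}$$

**Step 2: isolating a word.** The matrices $S^0,\dots,S^L$ have disjoint supports, and the entries of $x,y$ have variance $1/3$. Hence $\|E_0\|_2^2=\Lambda_0$.

Now let $k\ge1$ and $u=B^{a_0}XB^{a_1}\cdots XB^{a_k}$, with all $a_j\le L-1$. This word contributes to the terms of degree $k+2$ in $E_k$ the amount
$$\frac3L\,g_u\rho^{|u|}\sum_{i_0,\dots,i_k}y_{i_0}W_{i_0+a_0,\,i_1}\cdots W_{i_{k-1}+a_{k-1},\,i_k}\,x_{i_k+a_k},$$
with indices modulo $N$. Let $\mathfrak m_u$ be the monomial given by $i_j=jL$. It is a product of $k+2$ distinct variables, and all its indices lie in $[0,N-1]$.

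No other word or choice of indices produces $\mathfrak m_u$. To see this, suppose exponents $a_j'$ and indices $i_j'$ produce it. The factor $y_0$ forces $i_0'=0$. Assume that $i_j'=jL$ and that the first $j$ factors $W$ of $\mathfrak m_u$ have been used, with $j<k$. The next factor has an index in $[jL,jL+L-1]$. The only unused factor with such an index is $W_{jL+a_j,(j+1)L}$. So $a_j'=a_j$ and $i_{j+1}'=(j+1)L$. Finally, the factor in $x$ forces $a_k'=a_k$.

Every other monomial of degree at most $k+2$ omits a variable of $\mathfrak m_u$, and is thus orthogonal to it. Since $\|\mathfrak m_u\|_2=3^{-(k+2)/2}$,
$$\|E_k\|_2\ge3^{-k/2}\mu_k/L .$$

**Step 3: anti-concentration.** Apply (F2) to $E_0$ on the event $t=0$. With probability at least $1/4$, we get $\mathrm{Err}_\theta^2\ge\Lambda_0/C$.

For $1\le k<L$ we have $(C_1(k+2))^{k+2}\le(C_2L)^k$. So $|E_k|\ge(C_2L)^{-k}\|E_k\|_2$ with probability at least $1/2$. Fix such $(W,x,y)$ and view $\mathrm{Err}_\theta$ as a polynomial $Q(t)$. Applying (F1) $k$ times gives
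$$\max_{[0,R]}|Q|\ge(R/2L^2)^k|E_k| .$$
By (F1) again, $|Q|$ is at least half its maximum on a subinterval of length $R/(4L^2)$. The variable $t$ falls there with probability at least $1/(8L^2)$. Consequently,
$$\Pr\Big(|\mathrm{Err}_\theta|\ge\big(R/(C_3L^3)\big)^k\mu_k/L\Big)\ge\frac1{16L^2}. \tag{8}$$

**Step 4: all weights at once.** The events $\{\mathrm{Err}_\theta^2\ge\tau\}$ are defined by a polynomial of degree at most $2L+2$ in the $3Lw^2+w+1$ parameters $(\theta,\tau)$. By (F3) and the choice of $m$, with probability $1-\beta/2$ all their frequencies are within $1/(32L^2)$ of their probabilities.

On this event, Step 3 gives, for every $\theta$,
$$\Lambda_0\le C\widehat{\mathcal L}(\theta),\qquad \mu_k\le6L^2(C_3L^3/R)^k\,\widehat{\mathcal L}(\theta)^{1/2}.$$
Take $C_0=12C_3$. Then (7) yields
$$\Lambda_1\le6L^4\sum_{k\ge1}(C_3L^4/R)^k\,\widehat{\mathcal L}(\theta)^{1/2}\le\widehat{\mathcal L}(\theta)^{1/2}.$$

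**Step 5: a model with small loss.** In the first $T$ layers, let channel 1 run the construction of [2] with $\alpha_\ell=1/2$. After $a$ layers its query entry is $-v_a(s)/H$. Let channel 2 accumulate channel 1 through $U_\ell$, let the remaining layers be identities, and read out channel 2 with weight $-H/T$.

This model computes $\frac1T\sum_{a<T}v_a$. It has $\Lambda_1=0$, so $\mathbb E\,\mathrm{Err}^2=\Lambda_0\le e/T$. By (6), $\mathrm{Err}^2\le9eL^2$. The multiplicative Chernoff bound gives $\widehat{\mathcal L}\le2e/T\le6/T$, except with probability $\exp(-m/(27TL^2))\le\beta/2$. ∎

**Lemma A.4 (Transfer to any trajectory).** *Consider a target domain with $n\ge2T$. Put $\zeta=\Phi^*\xi$, $Z=\langle\zeta,(\Sigma+\lambda)^{-1}\zeta\rangle_\kappa$, and $\|f\|_\lambda^2=\|f\|_n^2+\lambda\|f\|_\kappa^2$. For every trajectory, every $\theta$ and every $g\in\mathcal H_\kappa$,*
$$\|f_\theta-g\|_\lambda^2\le84H\Lambda\,\mathcal E,\qquad \mathcal E=\|g\|_\kappa^2+T\varepsilon_g^2+THZ .$$
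*Moreover, $\mathbb EZ\le\sigma^2\Gamma/n$.*

*Proof.* **Step 1: a pathwise inequality.** For a function $z$ on the states, let $(Dz)_j=z(s_j)-\gamma z(s_{j+1})$. Sum the identity $2a(a-\gamma b)=(a-\gamma b)^2+a^2-\gamma^2b^2$ along the trajectory. Since $1-\gamma^2\ge1/H$,
$$2\langle z,Dz\rangle_n\ge\|Dz\|_n^2+\|z\|_n^2/H-z(s_n)^2/n. \tag{9}$$
For $f\in\mathcal H_\kappa$ we have $\bar Bf=f-\frac12\Phi^*Df$. Then (9), $\|\Phi^*\|\le1$ and $|f(s_n)|\le\|f\|_\kappa$ give $\|\bar B\|^2\le1+\frac1{2n}\le\rho^2$. Also $\|\bar X\|\le1$, and $\|\zeta\|_\kappa^2\le(1+\lambda)Z\le2HZ$.

**Step 2: the TD iterates.** Let $e_a=v_a-g$, $\Delta=V^\star-g$, and $z=e_a-\Delta$. Since $r=\xi+DV^\star$, we have $e_{a+1}=e_a-\frac12\Phi^*Dz+\frac12\zeta$. Hence
$$\|e_{a+1}\|_\kappa^2\le\|e_a\|_\kappa^2-\langle z,Dz\rangle_n-\langle\Delta,Dz\rangle_n+\langle e_a,\zeta\rangle_\kappa+\tfrac38\|Dz\|_n^2+\tfrac34\|\zeta\|_\kappa^2 .$$
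Apply (9), together with
$$|\langle\Delta,Dz\rangle_n|\le\tfrac18\|Dz\|_n^2+2\|\Delta\|_n^2,\qquad \|z\|_n^2\ge\tfrac12\|e_a\|_n^2-\|\Delta\|_n^2,$$
$$z(s_n)^2\le2\|e_a\|_\kappa^2+2\Delta(s_n)^2,\qquad \langle e_a,\zeta\rangle_\kappa\le\frac{\|e_a\|_\lambda^2}{8H}+2HZ .$$
The terms in $\|Dz\|_n^2$ cancel. Using $1/n\le1/(2T)$ and $\lambda/H=1/T$, we obtain
$$\|e_{a+1}\|_\kappa^2\le\rho^2\|e_a\|_\kappa^2-\frac{\|e_a\|_\lambda^2}{8H}+3\varepsilon_g^2+4HZ .$$
Multiply by $\rho^{-2a-2}$ and sum over $a\ge0$. Since $e_0=-g$, $\sum_{a\ge1}\rho^{-2a}=T$ and $\rho^2\le2$,
$$\sum_{a\ge0}\rho^{-2a}\|e_a\|_\lambda^2\le64H\mathcal E. \tag{10}$$

**Step 3: the transformer.** We bound the two sums in (5). Since $\sum_ap_a=1$, Cauchy–Schwarz and (10) give
$$\Big\|\sum_ap_av_a-g\Big\|_\lambda^2\le64H\Lambda_0\mathcal E .$$
By Step 1, the second sum has RKHS norm at most $\Lambda_1\|\Phi^*r\|_\kappa$. Furthermore,
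$$\|\Phi^*r\|_\kappa^2\le\big(\sqrt{2HZ}+2\|g\|_\kappa+2\varepsilon_g\big)^2\le10\,\mathcal E .$$
As $\|\cdot\|_\lambda^2\le2H\|\cdot\|_\kappa^2$, the second sum has squared $\lambda$-norm at most $20H\Lambda_1^2\mathcal E$. The claim follows from $(8\sqrt{\Lambda_0}+\sqrt{20}\,\Lambda_1)^2\le84\Lambda$.

**Step 4: the noise.** Let $\phi_j=\kappa(s_j,\cdot)$, $M_j=\sum_{i<j}\xi_i\phi_i$, and $A_j=n\lambda I+\sum_{i<j}\phi_i\otimes\phi_i$. The operator $A_{j+1}\succeq A_j$ is determined by the history up to $s_j$. Therefore
$$\mathbb E\langle M_{j+1},A_{j+1}^{-1}M_{j+1}\rangle\le\mathbb E\langle M_j,A_j^{-1}M_j\rangle+\sigma^2\,\mathbb E\langle\phi_j,A_{j+1}^{-1}\phi_j\rangle .$$
With $\tau_j=\langle\phi_j,A_j^{-1}\phi_j\rangle$, the last inner product is $\tau_j/(1+\tau_j)\le\log(1+\tau_j)$. These logarithms sum to $\log\det(I+K/\lambda)$. Finally, $Z=\langle M_n,A_n^{-1}M_n\rangle/n$. ∎

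**Lemma A.5 (Minimax lower bound).** *For $n\ge H^2$, every estimator has risk at least $c_\delta H/\sqrt n$ on some target domain with $\|V^\star\|_\kappa\le1$ and $\sigma=1$, where $c_\delta>0$ depends only on $\delta$.*

*Proof.* Let $k=\lfloor\sqrt n/H\rfloor$. Split $\{0,\dots,n-1\}$ into $k$ consecutive blocks with lengths between $n/(2k)$ and $2n/k$. Let $i(j)$ be the block of $j$, with $i(n)=k$. Use the deterministic path $s_j=(e_{i(j)}/2,\ j/(2n))\in\mathbb R^{k+1}$, with $s_n$ absorbing.

The Gram matrix of the points $(e_i/2,0)$ is at least $c'I$, where $c'=e^{-1/\delta}(e^{1/(4\delta)}-1)\le1$. Put $\epsilon^2=c'/k$. For each $\tau\in\{\pm1\}^k$, kernel interpolation at these points gives a function $V_\tau$ of norm at most one. It does not depend on the last coordinate, so $V_\tau(s_j)=\epsilon\tau_{i(j)}$. Let the rewards be $DV_\tau$ plus independent standard Gaussian noise.

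Flipping one sign moves the mean reward vector by squared Euclidean distance at most $4\epsilon^2(2n/(kH^2)+2)\le40$. So each sign is tested with error bounded below by an absolute constant. Assouad's lemma gives risk at least $\epsilon^2/C\ge c'H/(C\sqrt n)$. ∎

## Appendix B: Proof of Theorem 4.3

Let $c_1=e^{-1/\delta}\sinh(1/\delta)$. For an integer $k$, put $M=\lceil\frac\pi2\sqrt{k/c_1}\,\rceil$, and choose the largest $k$ with $2Mk+1\le L$. Both $k$ and $M^2$ are of order $L^{2/3}$. For $L\ge L_0$ we may thus assume $M^2\le L/100$.

**Step 1: two filters.** Let $Y$ be the polynomial of degree $M$ defined by $Y(\sin^2\vartheta)=\sin^2(M\vartheta)$. On $[0,1]$ it satisfies $0\le Y(t)\le\min(1,M^2t)$. Define
$$P_1=Y,\qquad P_0=2Y(1-Y),\qquad \psi_i(t)=P_i(t)/t .$$
The $\psi_i$ are polynomials. Since $4Y(1-Y)\le1$,
$$P_0^2+P_1^2\le Y\le\min(1,M^2t)\quad\text{on }[0,1]. \tag{11}$$
At $t_1=\sin^2\frac\pi{2M}$ and $t_0=\sin^2\frac\pi{4M}$, we have $P_1(t_1)=1$ and $P_0(t_0)=1/2$.

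Let $Q_i=\psi_i(\Sigma)\Sigma_1$. For $b\in\{0,1\}^k$, set
$$\Delta_b=Q_{b_k}\cdots Q_{b_1}\Phi^*r,\qquad \omega_b=\prod_{i=1}^kP_{b_i}(t_{b_i}).$$
Then $\sum_b\omega_b^2=(5/4)^k$.

**Step 2: some word is nearly invisible under $\pi$.** Let $\|f\|_*^2=\|f\|_n^2+\|f\|_\kappa^2/n$. On a trajectory, $\|\Phi'f\|_n\le\|f\|_*$. For any polynomial $h$ we have $\Phi h(\Sigma)\Phi^*=Kh(K)$, and the spectrum of $K$ lies in $[0,1]$. So (11) gives
$$\sum_{i=0,1}\|Q_if\|_\kappa^2\le M^2\|f\|_*^2,\qquad \sum_{i=0,1}\|Q_if\|_*^2\le\Big(1+\frac{M^2}n\Big)\|f\|_*^2\le1.01\,\|f\|_*^2 .$$
Since $r=\xi+DV^\star$, we have $\mathbb E\|\Phi^*r\|_*^2\le2\,\mathbb E\|r\|_n^2\le18$. Iterating the two inequalities gives $\sum_b\mathbb E_\pi\|\Delta_b\|_\kappa^2\le18M^2(1.01)^k$. Hence some $b$ satisfies
$$\mathbb E_\pi\|\Delta_b\|_\kappa^2\le18M^2(0.808)^k\,\omega_b^2 .$$
Fix this $b$ and put $\Delta=(1.1)^{k/2}\Delta_b/\omega_b$. Then
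$$\mathbb E_\pi\|\Delta\|_\kappa^2\le18M^2(0.89)^k. \tag{12}$$

**Step 3: a domain that spells this word.** We have $kt_0\le kt_1\le c_1$. So there are $a_i\in(0,1]$ with $e^{-1/\delta}\sinh(a_i^2/\delta)=kt_{b_i}$.

Consider the cycle on the $2k$ states $\pm a_ie_i\in\mathbb R^k$. It moves $\pm a_ie_i$ to $\pm a_{i-1}e_{i-1}$ for $i\ge2$, and it moves $\pm a_1e_1$ to $\mp a_ke_k$. The reward is $\pm\sqrt{t_0}$ at $\pm a_ke_k$ and zero elsewhere.

The functions $\chi_i=\frac12\big(\kappa(a_ie_i,\cdot)-\kappa(-a_ie_i,\cdot)\big)$ are orthogonal, with $\|\chi_i\|_\kappa^2=kt_{b_i}$. The function $\chi_i$ equals $\pm kt_{b_i}$ at $\pm a_ie_i$ and vanishes at the other states.

The value function is odd. It is bounded by $\sqrt{t_0}$, because the nonzero rewards alternate in sign. Therefore $V^\star=\sum_iV^\star(a_ie_i)\chi_i/(kt_{b_i})$ has norm at most one.

When $2k$ divides $n$, writing $\chi_{k+1}=-\chi_1$, we have
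$$\Sigma\chi_i=t_{b_i}\chi_i,\qquad \Sigma_1\chi_i=t_{b_i}\chi_{i+1},\qquad \Phi^*r=\sqrt{t_0}\,\chi_k/k .$$
It follows that $\Delta_b=-\omega_b\Phi^*r$. Since $t_0\ge1/(4M^2)$,
$$\|\Delta\|_n^2\ge\frac{(1.1)^k\,t_0^3}{k}\ge\frac{(1.1)^k}{64kM^6}. \tag{13}$$

**Step 4: one extra channel computes $\Delta$.** In terms of the Chebyshev polynomial $T_M$, the polynomials $Y$ and $1-Y$ are $\frac12(1\mp T_M(1-2t))$. So all their roots are real, and the nonzero roots lie in $[M^{-2},1]$. Hence
$$\psi_i(t)=\psi_i(0)\prod_\tau(1-t/\tau),$$
with at most $2M-1$ factors, $0<\psi_i(0)\le2M^2$, and $1/\tau\le M^2$.

Since $Q_i\Phi^*=\Phi^*\psi_i(K)K'$, each $Q_i$ takes at most $2M$ layers in the new channel. The first applies $K'$ with weight $\sqrt{1.1}\,\psi_i(0)/P_i(t_i)\le5M^2$. The others apply the factors $I-K/\tau$. The very first layer reads $r$ from channel 1. After all $k$ blocks, one more layer uses the first head to write $\Delta(s)$ into the query token. Any remaining layers act as the identity on this channel. All new weights are at most $5M^2\le L$ in absolute value, and the old channels are unaffected.

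Thus both $f_{\theta_0}+\Delta$ and $f_{\theta_0}-\Delta$ can be realized. By (12) and $\kappa(s,s)\le1$, both satisfy (a). On the domain of Step 3, the parallelogram law shows that one of them has risk at least $\|\Delta\|_n^2$. The same sign works for every multiple $n$ of $2k$, because $\Sigma$, $\Sigma_1$ and $\Phi^*r$ are the same for all such $n$. By (13), this proves (b). ∎
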